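\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\ths}{\theta^{\star}}
\DeclareMathOperator{\dist}{dist}

\title{Extremum Seeking Control with Vanishing Excitation:\\ Loss and Recovery of the Global Extremum on Dynamic Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the long-time behavior of extremum seeking control (ESC) schemes whose excitation amplitude decays to zero. The plants are smooth, noise-free, single input single output and locally exponentially stable, and the excitation frequency is low. First, we show that the convergence theorem for the global ESC scheme of Tan, Ne\v{s}i\'c, Mareels and Astolfi (2009) is false for dynamic plants. At small gain the scheme eventually follows an explicit vector field determined by the output value and the lag of the plant. It fails to stay near the maximum from every initial condition if both are nonzero there, and from almost every initial condition on the standard benchmark. Second, we identify the cause within a general class of smooth periodic loops. Those that come to rest at zero amplitude remain locally practically stable on every such plant, whereas those that keep a nondegenerate ripple fail on generic plants. Third, we prove that the classical loop with a washout filter, applied to an exponential of the output, reaches any prescribed neighborhood of the global maximizer with vanishing oscillations. This requires a unique nondegenerate maximizer inside the first sweep, an initial plant state near equilibrium, and suitable tuning, but no condition on a bifurcation diagram.
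\end{abstract}

\section{Introduction}
Extremum seeking control (ESC) tunes the input of a stable plant so as to maximize its steady-state output, using output measurements and no model. In the classical schemes a sinusoid is added to the input, the output is multiplied by the same sinusoid, and the product is integrated. Krsti\'c and Wang \cite{KW} proved local practical stability of this loop for general nonlinear plants, and Tan et al.\ \cite{Tan06} proved a semi-global version. Both analyses first replace the plant by its static map and then restore the dynamics by singular perturbation. Both keep the excitation amplitude constant, so the input oscillates forever.

Many later schemes reduce the amplitude on line. The scheme of Tan et al.\ \cite{Tan09} starts with a large amplitude and lets it decay to zero. Its main theorem asserts that, for sufficiently small parameters, the loop with a dynamic plant converges to an arbitrarily small neighborhood of the global maximum. The hypothesis is a condition on the bifurcation diagram of the averaged system, which holds for quartic objectives and can fail for sextic ones. The theorem continues to be quoted (see, for example, Yilmaz et al.\ \cite{YDK}). Amplitudes driven by the measurements were proposed by Moase et al.\ \cite{Moase} and Wang et al.\ \cite{Wang}, and Atta and Guay \cite{AG} showed that the latter scheme has a manifold of non-optimal equilibria. Bhattacharjee and Subbarao \cite{BS} let a gradient measure govern the decay in the loop of \cite{KW} and sketched a proof of local practical convergence. Other designs let the frequency and gains decay too (Haring and Johansen \cite{HJ}), let the demodulation gain grow without bound (Yilmaz et al.\ \cite{YDK}), or concern static maps (Abdelgalil and Taha \cite{AT}). Local extrema have also been treated with a constant amplitude (Mimmo et al.\ \cite{Mimmo}) and by sampled-data search with a known Lipschitz constant (Ne\v{s}i\'c et al.\ \cite{Shubert}).

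\textbf{Motivation:} Bhattacharjee and Subbarao \cite[Remark 6]{BS} observed that the estimate in the scheme of \cite{Tan09} keeps oscillating after the excitation has died out, whereas their own estimate does not. They presented this as a difference in performance. It turns out to decide stability. The force that holds the estimate at the maximum is proportional to the excitation amplitude. The error made in replacing the plant by its static map is proportional to the speed of the input. If the amplitude vanishes and a ripple remains, the error eventually dominates, however well the time scales are separated. An analysis with frozen amplitude cannot detect this. The closest earlier observation that we know is due to Trollberg and Jacobsen \cite{TJ}, who showed that phase lag can create additional stationary solutions at constant amplitude. The effect studied here occurs for arbitrarily small phase lag, and it removes or destabilizes the near-optimal solution itself.

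\textbf{Contribution:} We prove three results for smooth, noise-free plants with a scalar input, at a fixed low frequency.
\begin{itemize}
\item Theorem \ref{T1} determines where the scheme of \cite{Tan09} goes when its gain is small and its amplitude has decayed. It disproves the dynamic-plant convergence theorem of \cite{Tan09}. A first-order sensor lag and a positive peak value already suffice for failure.
\item Theorem \ref{T2} concerns general periodic loops that stop searching at zero amplitude. Their local stability carries over from the static map to every plant if they come to rest. It is lost for generic plants if they keep a nondegenerate ripple. The first part gives a complete proof of the practical convergence announced in \cite{BS}, for arbitrary gain and filter constants.
\item Theorem \ref{T3} recovers global convergence, with vanishing oscillations, for the loop of \cite{BS} with small parameters. After an exponential transformation of the output, the bifurcation condition is not needed. It suffices that the global maximizer be unique, nondegenerate and inside the first sweep.
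\end{itemize}
The adjoint reduction in Theorem \ref{T2} is the classical method of Malkin \cite{Malkin}. Exponential weighting in global optimization goes back to Pincus \cite{Pincus}, and Xu \cite{Xu} combined it with smoothing for static problems.

\textbf{Organization:} Section \ref{S2} describes the plant and the loops. Section \ref{S3} states the results, Section \ref{S4} applies them to the two examples of \cite{BS}, and Section \ref{S5} concludes. The theorems are proved in the Appendix.

\section{Preliminaries and problem formulation}\label{S2}
Consider the plant $dx/dt=f(x,\theta)$, $y=h(x)$, with $x\in\mathbb{R}^n$ and $\theta,y\in\mathbb{R}$. The functions $f$ and $h$ are smooth, and any stabilizing feedback is included in $f$. Let $\omega$ be the excitation frequency. We use the time $\tau=\omega t$ throughout, and a dot denotes $d/d\tau$. The plant is then
\begin{equation}\label{plant}
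\omega\dot x=f(x,\theta),\qquad y=h(x).
\end{equation}
Our assumptions on it are implied by those of \cite{KW,BS}.

\begin{assum}\label{A1}
There is a smooth $l:\mathbb{R}\to\mathbb{R}^n$ with $f(l(\theta),\theta)=0$.
\end{assum}
\begin{assum}\label{A2}
The matrix $A(\theta)=f_x(l(\theta),\theta)$ is Hurwitz for every $\theta$.
\end{assum}
\begin{assum}\label{A3}
The objective $J=h\circ l$ satisfies $J'(\ths)=0$ and $J''(\ths)<0$ at some $\ths$.
\end{assum}

Write $h_x(\theta)$ for the row gradient of $h$ at $l(\theta)$. We call
\begin{equation}\label{lag}
\Lambda(\theta)=-h_x(\theta)A(\theta)^{-1}l'(\theta)
\end{equation}
the \emph{lag} of the plant. The transfer function of the plant linearized at $\theta$ is $J'(\theta)-\Lambda(\theta)s+O(s^2)$. Thus $\Lambda=TJ'$ for a static map preceded or followed by a first-order filter with time constant $T$.

In general $J$ says nothing about $\Lambda$. Given a smooth $\Psi$ and $\sigma\in\mathbb{R}$, append to the plant the parasitic modes
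\begin{equation}\label{parasitic}
\omega\dot\zeta_1=\theta-\zeta_1,\qquad \omega\dot\zeta_2=\zeta_1-\zeta_2,\qquad y=h(x)+\sigma\big(\Psi(\zeta_2)-\Psi(\zeta_1)\big).
\end{equation}
The new plant satisfies the same assumptions with the same $J$, and its lag is $\Lambda+\sigma\Psi'$.

The scheme of Tan et al.\ \cite{Tan09}, which we call the \emph{plain loop}, is
\begin{equation}\label{plain}
\theta=\hth+a\sin\tau,\qquad \dot{\hth}=\delta\,y\sin\tau .
\end{equation}
Its amplitude obeys $\dot a=-\varepsilon_0g(a)$, where $\varepsilon_0>0$ is small and $g$ is locally Lipschitz, zero at zero and positive elsewhere. The schemes of \cite{BS} use the \emph{washout loop}
\begin{equation}\label{washout}
\theta=\hth+a\sin\tau,\quad \dot{\hth}=k\xi,\quad \dot\xi=\omega_L\big((y-\eta)\sin\tau-\xi\big),\quad \dot\eta=\omega_H(y-\eta),
\end{equation}
with positive $k,\omega_L,\omega_H$ and the amplitude law
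\begin{equation}\label{BSlaw}
\dot a=-\varepsilon_0\,g(a)\,e^{-\gamma_0|G|}.
\end{equation}
Here $\gamma_0>0$, and $G$ is either $\xi$ or a Kalman filter estimate of $J'(\hth)$. We treat $a$ as a nonnegative, locally Lipschitz signal on $[0,\infty)$. It may be produced by feedback unless we say otherwise.

Both loops have the general form
\begin{equation}\label{general}
\dot z=F(\tau,z,y,a),\qquad \theta=H(\tau,z,a),
\end{equation}
where $z$ is finite-dimensional and $F,H$ are smooth and $2\pi$-periodic in $\tau$. Let $d=y-J(\theta)$ be the deviation of the plant from its static map. Then $\dot z=\mathcal F(\tau,z,d,a)$, where
\[
\mathcal F(\tau,z,d,a)=F\big(\tau,z,J(H(\tau,z,a))+d,a\big).
\]

\begin{assum}\label{A4}
The system $\dot z=\mathcal F(\tau,z,0,0)$ has a smooth family of $2\pi$-periodic solutions $z_s(\tau)$, for $s$ near $0$, with $\partial_sz_s\ne0$. The Floquet multiplier $1$ of $z_0$ is algebraically simple, and the others lie inside the unit circle. If $J$ is replaced by $J+\sigma\phi$ with $\phi$ smooth, then $z_0$ continues to a $2\pi$-periodic solution that depends smoothly on $\sigma$ near $0$.
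\end{assum}

This says that, on static maps, the loop stops searching when the excitation is off. Let $B_s(\tau)=\mathcal F_z(\tau,z_s,0,0)$. Let $p_s$ be the periodic solution of $\dot p=-B_s^{\top}p$ with $p_s^{\top}\partial_sz_s=1$. Define
\begin{equation}\label{uq}
\theta_s(\tau)=H(\tau,z_s,0),\qquad u_s(\tau)=p_s^{\top}\mathcal F_a,\qquad q_s(\tau)=p_s^{\top}\mathcal F_d,
\end{equation}
with the derivatives evaluated at $(\tau,z_s,0,0)$. Thus $\theta_s$ is the motion of the input that remains at zero amplitude, and $q_s$ is the sensitivity of $s$ to the measurement.

\begin{assum}\label{A5}
The mean $\bar u(s)$ of $u_s$ over a period satisfies $\bar u(0)=0$ and $\bar u'(0)<0$.
\end{assum}

This says that a small excitation attracts the static loop to $z_0$. We distinguish two kinds of loops.
\begin{itemize}
\item A loop is \emph{silent} if $\theta_s$ is constant in $\tau$ for every $s$ near $0$, and $\theta_0=\ths$.
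\item A loop is \emph{rippling} if there is an open interval whose preimage under $\theta_0$ consists of two arcs per period, one mapped increasingly and one decreasingly onto the interval, and $q_0$ is not identically zero on the union of these arcs.
\end{itemize}
For example, a loop is rippling if $\theta_0$ rises strictly once and falls strictly once per period and $q_0\not\equiv0$.

\section{Main results}\label{S3}
We begin with the plain loop. For $\lambda\ge0$ put
\begin{equation}\label{Gamma}
\Gamma(\theta)=\lambda J'(\theta)-J(\theta)\Lambda(\theta).
\end{equation}
The number $\lambda$ is the final amplitude in units of $\omega\delta$, so $a\to0$ corresponds to $\lambda=0$. Given a compact interval $I$ and $r>0$, we call a solution \emph{confined} if it exists on $[0,\infty)$ and satisfies $\hth\in I$ and $|x-l(\hth)|\le r$ for all large $\tau$.

\begin{theorem}\label{T1}
Consider \eqref{plant}, \eqref{plain} under Assumptions \ref{A1} and \ref{A2}. Fix $I$ and $\lambda$, and let $Z$ be the set of zeros of $\Gamma$ in $I$. There is $r>0$, and for each $\rho>0$ there is $\kappa>0$, such that the following hold whenever $\omega,\delta\in(0,\kappa)$ and
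\begin{equation}\label{amp}
\left|\frac{a(\tau)}{\omega\delta}-\lambda\right|\le\kappa\qquad\text{for all }\tau\ge\tau_a,
\end{equation}
where $\tau_a\ge0$ is arbitrary.
\begin{enumerate}
\item[(i)] Every confined solution satisfies $\limsup_{\tau\to\infty}\dist(\hth,Z)\le\rho$. If $Z$ is empty, no solution is confined.
\item[(ii)] Let $\theta^\circ\in Z$, let $\Gamma'>0$ on $[\theta^\circ-2\rho,\theta^\circ+2\rho]$, and let $a$ be a fixed function of time. The initial conditions of the confined solutions with $\limsup|\hth-\theta^\circ|\le\rho$ form a Lebesgue null set.
\item[(iii)] Let $\theta^\circ\in Z$ and let $\Gamma'<0$ on $[\theta^\circ-\rho,\theta^\circ+\rho]\subset I$. If $|\hth-\theta^\circ|\le\rho/2$ and $|x-l(\hth)|\le\omega\delta$ at some time $\tau_0\ge\tau_a$, then $|\hth-\theta^\circ|\le\rho$ for all $\tau\ge\tau_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{AppB}.
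\end{proof}

\begin{corollary}\label{C1}
Under Assumptions \ref{A1}--\ref{A3} there are $r^\star,\kappa>0$, depending only on the plant, with the following property. Let $\omega,\delta\in(0,\kappa)$ and $a\to0$, and consider the solutions of \eqref{plant}, \eqref{plain} for which
\begin{equation}\label{stay}
\limsup_{\tau\to\infty}\big(|\hth-\ths|+|x-l(\ths)|\big)<r^\star .
\end{equation}
\begin{enumerate}
\item[(a)] If $J(\ths)\Lambda(\ths)\ne0$, there is no such solution.
\item[(b)] If $\Lambda=TJ'$ for a constant $T$ with $TJ(\ths)>0$, and $a$ is a fixed function of time, their initial conditions form a null set.
\end{enumerate}
\end{corollary}
\begin{proof}
Take $\lambda=0$ and a small interval $I$ centered at $\ths$. In case (a), $Z$ is empty. In case (b), $\Gamma(\ths)=0$ and $\Gamma'(\ths)=-TJ(\ths)J''(\ths)>0$, so part (ii) applies with a small $\rho$. For small $r^\star$, \eqref{stay} implies confinement and $\limsup|\hth-\ths|\le\rho$.
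\end{proof}

\begin{remark}\label{R1}
The theorem of \cite{Tan09} asserts that small parameters make the left side of \eqref{stay} arbitrarily small on an open set of initial conditions. Corollary \ref{C1} contradicts this, in whatever order the small parameters are chosen and however slowly $a$ decays. Example-1 gives a plant that satisfies the hypotheses of both statements. The corollary does not concern memoryless plants.

The final position of the estimate need not be related to the extrema of $J$ at all. Suppose that $J>0$ on $I$, and pick any $\theta^\dagger\in I$. By \eqref{parasitic} there is a plant with objective $J$ and lag $\theta-\theta^\dagger$. For this plant and $\lambda=0$ we have $Z=\{\theta^\dagger\}$.
\end{remark}

\begin{remark}\label{R2}
Theorem \ref{T1} also shows how far the amplitude can be reduced. If $\Lambda=TJ'$ with $TJ(\ths)>0$, then $\Gamma=(\lambda-TJ)J'$. By parts (ii) and (iii), the maximum is held for $\lambda>TJ(\ths)$ and lost for $\lambda<TJ(\ths)$. The critical amplitude is therefore
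\begin{equation}\label{ac}
a_c=\omega\delta\,T\,J(\ths)
\end{equation}
to leading order. Below it, the regular points of the level set $J=\lambda/T$ are attracting. There the loop acts as a regulator whose set point is proportional to the amplitude.
\end{remark}

The next theorem shows that the residual ripple is the cause of the failure.

\begin{theorem}\label{T2}
Consider \eqref{plant}, \eqref{general} under Assumptions \ref{A1}--\ref{A5}.
\begin{enumerate}
\item[(a)] Suppose that the loop is silent. There are $\kappa,c,C>0$ with the following property. Let $a$ be nonincreasing with $a(0)=a_0$, let $\Delta=|z(0)-z_0(0)|+|x(0)-l(\ths)|$, and let $\omega,a_0,\Delta<\kappa$. Then the solution exists for all $\tau\ge0$, and
\begin{equation}\label{localbound}
|\theta(\tau)-\ths|\le C\Delta\exp\Big(-c\int_0^\tau a\Big)+C(a_0+\omega).
\end{equation}
If $a\to0$, the variation of $\theta$ over a period tends to zero. If moreover $\int_0^\infty a=\infty$, then $\limsup|\theta-\ths|\le C\omega$. If $\int_0^\infty a<\infty$, then $\theta$ converges.
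\item[(b)] Suppose that the loop is rippling. Then the linear functional
\begin{equation}\label{D}
D(\Lambda)=\int_0^{2\pi}q_0(\tau)\,\Lambda(\theta_0(\tau))\,\dot\theta_0(\tau)\,d\tau
\end{equation}
is not identically zero. If $D(\Lambda)\ne0$ for the given plant, there are $r,\kappa>0$ such that, for $\omega<\kappa$ and every $a\to0$, no solution satisfies
\[
\limsup_{\tau\to\infty}\big(|z-z_0(\tau)|+|x-l(\theta_0(\tau))|\big)<r .
\]
Moreover, there is a smooth $\Psi$ such that, for every plant with objective $J$, the plant \eqref{parasitic} has $D\ne0$ for all but at most one value of $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{AppC}.
\end{proof}

The last sentence of the theorem is what we mean by failure on generic plants. Degenerate loops that are neither silent nor rippling are not classified.

\begin{remark}\label{R3}
The plain loop is rippling if $J(\ths)\ne0$ and $\delta$ is small. Let $\varphi_t$ be the flow of the scalar vector field $J$. For every $J$, the solutions with $d=a=0$ are the periodic functions $z_s=\varphi_{-\delta\cos\tau}(s_0+s)$. They rise and fall once per period, and $q_s=\delta\sin\tau/\partial_sz_s$. Also $\bar u(s)=\frac{\delta}{2}J'(s_0+s)+O(\delta^2)$ in $C^1$, so Assumption \ref{A5} holds for some $s_0=\ths+O(\delta)$.
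\end{remark}

\begin{remark}\label{R4}
The washout loop is silent for all $k,\omega_L,\omega_H>0$. Here $z=(\hth,\xi,\eta)$ and $z_s=(\ths+s,0,J(\ths+s))$. Since $J'(\ths)=0$, the matrix $B_0$ is triangular, and the multipliers are $1$, $e^{-2\pi\omega_L}$ and $e^{-2\pi\omega_H}$. Let
\begin{equation}\label{chi}
\chi(\tau)=-\frac{\omega_H\sin\tau+\cos\tau}{1+\omega_H^2},\qquad\text{so that}\qquad \dot\chi=\omega_H\chi+\sin\tau .
\end{equation}
Then $p_0=(1,k/\omega_L,k\chi)$, $q_0=k\dot\chi$ and $u_s=J'(\ths+s)q_s\sin\tau$. Hence $\bar u(0)=0$ and $\bar u'(0)=kJ''(\ths)/(2+2\omega_H^2)<0$.

If $g(a)\le La$ on $[0,a_0]$, the law \eqref{BSlaw} gives $\int_0^\infty a\ge a_0/(L\varepsilon_0)$. By \eqref{localbound}, the final error is then arbitrarily small for small $a_0$, $\omega$ and $\varepsilon_0/a_0$. This requires neither small filter constants nor an accurate Kalman filter.
\end{remark}

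We now turn to global convergence. Define
\begin{equation}\label{m}
m(\theta,a)=\frac1{2\pi}\int_0^{2\pi}J'(\theta+a\sin\tau)\cos^2\tau\,d\tau .
\end{equation}
Integration by parts shows that $a\,m(\theta,a)$ is the mean of $J(\theta+a\sin\tau)\sin\tau$. For $a>0$, the zero set of $m$ is thus the bifurcation diagram of \cite{Tan09}. A \emph{funnel} is a pair of Lipschitz functions $\ell_-<\ell_+$ on $[0,a_0]$ such that
\[
m(\ell_-(a),a)>0>m(\ell_+(a),a)\qquad\text{for all }a\in[0,a_0].
\]
We consider amplitudes and initial conditions that satisfy
\begin{equation}\label{adm}
a(0)=a_0,\quad -\varepsilon ka\le\dot a\le0,\quad |\xi(0)|+|\eta(0)|\le M,\quad |x(0)-l(\theta(0))|\le r .
\end{equation}

\begin{theorem}\label{T3}
Consider \eqref{plant}, \eqref{washout} under Assumptions \ref{A1}--\ref{A3}, and fix $\omega_L,\omega_H,a_0,M>0$.
\begin{enumerate}
\item[(a)] For every funnel there are $r,\kappa,c,C>0$ with the following property. If $k,\omega,\varepsilon\in(0,\kappa)$, \eqref{adm} holds and $\ell_-(a_0)\le\hth(0)\le\ell_+(a_0)$, then for all $\tau\ge0$
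\begin{gather}
\ell_-(a(\tau))-Ck\le\hth(\tau)\le\ell_+(a(\tau))+Ck,\label{infunnel}\\
|\dot\theta|+|\xi|+|x-l(\theta)|\le C\big(a(\tau)+e^{-c\tau}\big).\label{rest}
\end{gather}
\item[(b)] Suppose that $\ths$ is the only point at which $J$ attains its maximum over $[\ths-2a_0,\ths+2a_0]$. Replace $y$ by $e^{\gamma y}$ in \eqref{washout}. There is $\bar\gamma>0$, depending only on $J$ and $a_0$, such that for all $\gamma>\bar\gamma$ and $\rho>0$ there are $r,\kappa,c,C>0$ with the following property. If $k,\omega,\varepsilon\in(0,\kappa)$, \eqref{adm} holds and $|\hth(0)-\ths|\le a_0$, then \eqref{rest} holds and
\[
|\hth(\tau)-\ths|\le a(\tau)+\rho\qquad\text{for all }\tau\ge0 .
\]
In particular, if $a\to0$, then $\limsup|\theta-\ths|\le\rho$ and $\dot\theta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix \ref{AppD}.
\end{proof}

\begin{remark}\label{R5}
Part (a) gives the conclusion sought in \cite{Tan09} under a branch condition of the same type. Suppose that there are $\rho_0>0$ and a continuous curve $\ell$ on $[0,a_0]$, with $\ell(0)=\ths$, such that $(\theta-\ell(a))\,m(\theta,a)<0$ whenever $0<|\theta-\ell(a)|\le\rho_0$. Suppose also that at $a=a_0$ this inequality holds for all $\theta\ne\ell(a_0)$. For $\rho<\rho_0$, close Lipschitz approximations of $\ell\pm\rho$ form a funnel. By continuity of $m$, it can be widened on a short interval ending at $a_0$ so as to contain any given compact set of initial estimates.

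The laws \eqref{BSlaw} satisfy \eqref{adm} when $L\varepsilon_0\le\varepsilon k$. They drive $a$ to zero whenever $G$ is bounded, which for $G=\xi$ follows from \eqref{rest}.
\end{remark}

\section{Illustrative examples}\label{S4}
The conclusions in this section are derived from the theorems and not from simulations.

\textbf{Example-1:} The first example of \cite{BS}, adopted there from \cite{Tan09}, is
\begin{gather*}
\omega\dot x_1=-x_1+x_2,\qquad \omega\dot x_2=-x_1-3x_2+\theta,\qquad y=J(x_1+3x_2),\\
J(\theta)=-\theta^4+\tfrac8{15}\theta^3+\tfrac56\theta^2+10 .
\end{gather*}
The global maximum is $J(\ths)\approx10.41$ at $\ths\approx0.876$. There is a local maximum at $-0.476$ and a local minimum at $0$. The equilibria are globally exponentially stable and $J$ is quartic, so the theorem of \cite{Tan09} is meant to apply.

The transfer function from $\theta$ to $x_1+3x_2$ is $(3s+4)/(s+2)^2=1-s/4+O(s^2)$. Hence $\Lambda=J'/4$, and Corollary \ref{C1}(b) applies. We can also say where the plain loop goes. For $\lambda=0$ we have $\Gamma=-JJ'/4$, and $\Gamma'>0$ at both maxima. Since the state equation is linear, every solution whose estimate eventually stays in $I$ is confined when $\kappa$ is small. Apart from a null set, these solutions end near the local \emph{minimum} or near one of the zeros of $J$, which are approximately $-1.76$ and $2.07$.

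If $\sigma(x_1-x_2)$ is added to the output, then $J$ is unchanged and $\Lambda=(J'+\sigma)/4$. For each $\sigma\ne0$, Corollary \ref{C1}(a) shows that no solution at all stays near the maximum.

The loss is slow, which explains why it is easy to miss. In \cite{BS} the plain loop is run with $\omega=0.1$, $\delta=0.02$ and $a=e^{-0.0002t}$, and convergence is reported after about $5000$ seconds. The amplitude reaches the value $a_c\approx0.005$ of \eqref{ac} only after $2.6\times10^4$ seconds. By \eqref{step}, the time constant of the departure at zero amplitude is $2/(\omega^2\delta^2\Gamma'(\ths))\approx4\times10^4$ seconds. These two figures are leading-order estimates, and we have not computed $\kappa$.

The washout loop succeeds on the same plant. With $v=\theta-\frac2{15}$,
\[
2m(\theta,a)=J'(\theta)+\tfrac{a^2}{8}J'''(\theta)=-4v^3+\big(\tfrac{47}{25}-3a^2\big)v+\tfrac{814}{3375}.
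\]
For each $a$ this cubic has exactly one positive root. The root is simple, and the sign changes there from positive to negative. For $a=1$ the cubic is strictly decreasing. Remark \ref{R5} therefore applies with $a_0=1$. For small parameters, the schemes of \cite{BS} reach any prescribed neighborhood of $\ths$ from any compact set of initial estimates and remain in it, provided that $G$ is bounded and \eqref{adm} holds.

\textbf{Example-2:} The second example of \cite{BS} has the same dynamics and
\[
J(\theta)=-\theta^4-\theta^3+20\theta^2-3\theta-4 .
\]
Its two maxima have the values $144.7$ and $61.0$, and its local minimum has the value $-4.1$. Thus $JJ''<0$, and hence $\Gamma'>0$, at all three critical points when $\lambda=0$. For small parameters and apart from a null set, every confined solution of the plain loop ends near a zero of $J$. The output settles near $0$ instead of $144.7$. The washout loop with output $e^{\gamma y}$ is covered by Theorem \ref{T3}(b) whenever $a_0\ge|\hth(0)-\ths|$.

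\section{Summary, conclusions, and future work}\label{S5}
When the excitation vanishes, an analysis on the static map does not determine the behavior of an ESC loop on a dynamic plant. We have shown that a residual ripple, acting through the lag of the plant, carries the scheme of Tan et al.\ \cite{Tan09} away from the maximum. Within the class of loops considered, local stability survives on every plant if the loop is silent and is lost on generic plants if it is rippling. The washout loop is silent. With an exponential of the output and suitable tuning, it finds a unique nondegenerate global maximum inside its first sweep, and its oscillations vanish.

The results are restricted to a scalar input and noise-free measurements. The parameter thresholds, including $\bar\gamma$, depend on the plant, and a large $\gamma$ may require a very small gain. Several inputs, and an on-line choice of $\gamma$, are left for future work.

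\begin{thebibliography}{99}
\bibitem{KW} M. Krsti\'c and H.-H. Wang. Stability of extremum seeking feedback for general nonlinear dynamic systems. \emph{Automatica}, 36(4):595--601, 2000.
\bibitem{Tan06} Y. Tan, D. Ne\v{s}i\'c, and I. Mareels. On non-local stability properties of extremum seeking control. \emph{Automatica}, 42(6):889--903, 2006.
\bibitem{Tan09} Y. Tan, D. Ne\v{s}i\'c, I. M. Y. Mareels, and A. Astolfi. On global extremum seeking in the presence of local extrema. \emph{Automatica}, 45(1):245--251, 2009.
\bibitem{YDK} C. T. Yilmaz, M. Diagne, and M. Krsti\'c. Exponential and prescribed-time extremum seeking with unbiased convergence. arXiv:2401.00300.
\bibitem{Moase} W. H. Moase, C. Manzie, and M. J. Brear. Newton-like extremum-seeking for the control of thermoacoustic instability. \emph{IEEE Trans. Automat. Control}, 55(9):2094--2105, 2010.
\bibitem{Wang} L. Wang, S. Chen, and K. Ma. On stability and application of extremum seeking control without steady-state oscillation. \emph{Automatica}, 68:18--26, 2016.
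\bibitem{AG} K. T. Atta and M. Guay. Comment on ``On stability and application of extremum seeking control without steady-state oscillation''. \emph{Automatica}, 103:580--581, 2019.
\bibitem{BS} D. Bhattacharjee and K. Subbarao. Extremum seeking control with attenuated steady-state oscillations. arXiv:2011.02518.
\bibitem{HJ} M. Haring and T. A. Johansen. Asymptotic stability of perturbation-based extremum-seeking control for nonlinear plants. \emph{IEEE Trans. Automat. Control}, 62(5):2302--2317, 2017.
\bibitem{AT} M. Abdelgalil and H. Taha. Lie bracket approximation-based extremum seeking with vanishing input oscillations. arXiv:2002.09101.
\bibitem{Mimmo} N. Mimmo, L. Marconi, and G. Notarstefano. Uniform non-convex optimisation via extremum seeking. arXiv:2206.02313.
\bibitem{Shubert} D. Ne\v{s}i\'c, T. Nguyen, Y. Tan, and C. Manzie. A non-gradient approach to global extremum seeking: An adaptation of the Shubert algorithm. \emph{Automatica}, 49(3):809--815, 2013.
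\bibitem{TJ} O. Trollberg and E. W. Jacobsen. Non-uniqueness of stationary solutions in extremum seeking control. arXiv:1802.08520.
\bibitem{Malkin} I. G. Malkin. \emph{Some Problems in the Theory of Nonlinear Oscillations}. Gostekhizdat, Moscow, 1956.
\bibitem{Pincus} M. Pincus. A closed form solution of certain programming problems. \emph{Operations Research}, 16(3):690--694, 1968.
\bibitem{Xu} C. Xu. Global optimization with a power-transformed objective and Gaussian smoothing. Preprint, 2024.
\end{thebibliography}

\appendix

\section{Estimates for the plant}\label{AppA}
In the appendices, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $\tau$, on the amplitude signal, or on the parameters that are taken small. Statements about derivatives hold almost everywhere.

Let $P(\theta)$ solve $A^{\top}P+PA=-I_n$, and put $|e|_\theta=(e^{\top}P(\theta)e)^{1/2}$. The matrix $P$ is smooth and positive definite, so on compact intervals these norms are uniformly equivalent to $|e|$.

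\begin{proposition}\label{P1}
Let $I$ be a compact interval, $e=x-l(\theta)$ and $V=|e|_\theta$. There is $r_0>0$ such that, as long as $\theta\in I$ and $|e|\le r_0$,
\begin{equation}\label{V}
\dot V\le-\frac c\omega V+C|\dot\theta|,\qquad |d|\le CV .
\end{equation}
If these constraints hold for all $\tau\in\mathbb{R}$, and $\dot\theta$ and $\ddot\theta$ are $O(1)$, then for small $\omega$
\begin{equation}\label{dexp}
d=-\omega\Lambda(\theta)\dot\theta+O(\omega^2).
\end{equation}
\end{proposition}
\begin{proof}
We have $\omega\dot e=A(\theta)e+O(|e|^2)-\omega l'(\theta)\dot\theta$. Hence
\[
\omega\tfrac{d}{d\tau}V^2\le-|e|^2+C|e|^3+C\omega|e||\dot\theta|,
\]
which gives the first inequality for small $r_0$. The second follows from $d=h_x(\theta)e+O(|e|^2)$.

On the whole line, \eqref{V} gives $e=O(\omega)$. The bounded function $\tilde e=e-\omega A^{-1}l'\dot\theta$ satisfies $\omega\dot{\tilde e}=A\tilde e+O(\omega^2)$. The same Lyapunov function gives $\tilde e=O(\omega^2)$, and \eqref{dexp} follows from \eqref{lag}.
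\end{proof}

\section{Proof of Theorem \ref{T1}}\label{AppB}
Put $\nu=\omega\delta$, and let $r=r_0$ for a compact neighborhood of $I$.

\emph{Step 1: a bound on the plant state.} Write $x=l(\hth)+\nu E$. Suppose that $\tau\ge\tau_a$, $\hth\in I$ and $\nu|E|\le r$. Then $a$ and $\omega\dot{\hth}$ are $O(\nu)$, and the computation in Proposition \ref{P1} gives
\[
\omega\tfrac{d}{d\tau}|E|_{\hth}\le-c|E|_{\hth}+C .
\]
So there is a constant $M_0$ such that every confined solution has $|E|\le M_0$ from some time $\tau_0\ge\tau_a$ on. In part (iii), the same bound holds from the given $\tau_0$ for as long as $\hth\in I$.

\emph{Step 2: a normal form.} We have $f_\theta=-Al'$ at equilibrium. Taylor's formula and \eqref{amp} give, for bounded $E$,
\begin{align*}
\omega\dot E&=\nu^{-1}f\big(l(\hth)+\nu E,\ \hth+a\sin\tau\big)-l'(\hth)\,y\sin\tau\\
&=A(\hth)\big(E-b(\hth)\sin\tau\big)+O(\kappa),\qquad b=\lambda l'+JA^{-1}l' .
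\end{align*}
Note that $h_xb=\Gamma$. Put $R=E-b(\hth)\sin\tau$. Since the derivative of $b(\hth)\sin\tau$ is $O(1)$,
\[
\omega\dot R=A(\hth)R+O(\kappa),\qquad y-J(\hth)=\nu\big(\Gamma(\hth)\sin\tau+h_x(\hth)R+O(\nu)\big).
\]
Let $\varphi$ be the flow of the vector field $J$, and put $S=\varphi_{\delta\cos\tau}(\hth)$. Because $\varphi_t'(\theta)J(\theta)=J(\varphi_t(\theta))$, we have the exact identity
\[
\dot S=\delta\sin\tau\;\varphi_{\delta\cos\tau}'(\hth)\,\big(y-J(\hth)\big).
\]
The map $\hth\mapsto S$ is $O(\delta)$-close to the identity in $C^2$. Therefore
\begin{equation}\label{nf}
\dot S=\omega\delta^2\big(\Gamma(S)\sin^2\tau+h_x(S)R\sin\tau+\Delta_1\big),\qquad \omega\dot R=A(S)R+\Delta_2 .
\end{equation}
Each remainder above is one of $\nu$, $\omega$, $\delta$ and $a/\nu-\lambda$, multiplied by a function that is bounded in $C^1$ with respect to $(S,R)$. Thus $\Delta_1,\Delta_2$ and their first derivatives in $(S,R)$ are $O(\kappa)$ for $\hth\in I$ and bounded $R$.

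Using the norm $|R|_S$ in the second equation, we get
\begin{equation}\label{Rsmall}
|R(\tau)|\le Ce^{-c(\tau-\tau_0)/\omega}+C\kappa .
\end{equation}
So the integral of $|R|$ over any period is $O(\kappa)$. With $S_j=S(\tau_0+2\pi j)$, the first equation gives
\begin{equation}\label{step}
S_{j+1}-S_j=\pi\omega\delta^2\big(\Gamma(S_j)+O(\kappa)\big),
\end{equation}
and $\hth=S_j+O(\kappa)$ throughout the $j$th period.

\emph{Step 3: part (i).} Choose a continuous $\psi:\mathbb{R}\to[0,1]$ that vanishes where $\dist(\cdot,Z)\le\rho/4$ and equals $1$ where $\dist(\cdot,Z)\ge\rho/2$. The distance to the empty set is taken to be infinite. Let $\Phi$ be a primitive of $\psi\Gamma$.

For small $\kappa$, the function $|\Gamma|$ is bounded below by a positive constant on the points that lie within $O(\kappa)$ of $I$ and at distance at least $\rho/8$ from $Z$. Suppose that the segment from $S_j$ to $S_{j+1}$ meets the support of $\psi$. Then $\Gamma$ has one sign on the segment, and by \eqref{step} the step has that sign. Hence $\Phi(S_j)$ is nondecreasing. It increases by at least $c\omega\delta^2$ whenever $\dist(S_j,Z)\ge3\rho/4$. Since $\Phi(S_j)$ is bounded, this happens only finitely often. This proves (i).

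\emph{Step 4: part (iii).} By \eqref{step}, the step points toward $\theta^\circ$ whenever $\rho/2\le|S_j-\theta^\circ|\le\rho$, and every step is $O(\kappa)$. By induction, $|\hth-\theta^\circ|\le\rho/2+O(\kappa)<\rho$ for as long as $\hth\in I$. So $\hth$ never leaves $I$, and the bound holds for all $\tau\ge\tau_0$.

\emph{Step 5: part (ii).} For an integer $j\ge\tau_a$, let $\mathcal T_j$ be the closed set of states at time $j$ whose solutions satisfy
\[
\hth\in I,\qquad |S-\theta^\circ|\le2\rho,\qquad |R|\le C_1\kappa\qquad\text{for all }\tau\ge j .
\]
By \eqref{Rsmall}, we can fix $C_1$ so that every solution described in (ii) lies in $\mathcal T_j$ at time $j$ for some $j$.

Suppose that two distinct points of $\mathcal T_j$ have the same $R$. Denote their solutions by $(S,R)$ and $(\tilde S,\tilde R)$, and put $X=|S-\tilde S|$ and $Y=|R-\tilde R|_S$. Then $X(j)>0$ and $Y(j)=0$. Subtracting the equations \eqref{nf} and using $\Gamma'\ge c$, we obtain
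\[
\dot X\ge\omega\delta^2\big((c\sin^2\tau-C\kappa)X-CY\big),\qquad \omega\dot Y\le-cY+C\kappa X .
\]
When $Y/X=\sqrt\kappa$, these inequalities give $\omega\frac{d}{d\tau}(Y/X)\le-c\sqrt\kappa+C\kappa<0$. Hence $Y\le\sqrt\kappa X$ for all $\tau\ge j$, and
\[
\dot X\ge\omega\delta^2\big(c\sin^2\tau-C\sqrt\kappa\big)X .
\]
For small $\kappa$ the coefficient has positive mean, so $X\to\infty$. This contradicts $X\le4\rho$.

Thus $\mathcal T_j$ meets each line $R=\mathrm{const}$ at most once, and it is null by Fubini's theorem. The change of coordinates and the flow from time $0$ to time $j$ are $C^1$ diffeomorphisms between open sets. The initial conditions that lead to $\mathcal T_j$ therefore form a null set. Taking the union over $j$ proves (ii). \qed

\section{Proof of Theorem \ref{T2}}\label{AppC}
\emph{Step 1: coordinates.} For $z$ near $z_0(\tau)$, the implicit function theorem gives a unique small $s$ such that $w=z-z_s(\tau)$ satisfies $p_s(\tau)^{\top}w=0$. We work in the region $\mathcal N$ where $|s|$, $|w|$ and $|x-l(\theta)|$ are at most a small constant $r_1$, and we take $a\le1$. Differentiating $p_s^{\top}w=0$ gives
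\[
\big(1-\partial_sp_s^{\top}w\big)\dot s=p_s^{\top}\big(\mathcal F(\tau,z,d,a)-\mathcal F(\tau,z_s,0,0)-B_sw\big).
\]
By Taylor's formula,
\begin{equation}\label{s}
\dot s=a\,u_s+d\,q_s+O\big(|w|^2+a^2+d^2\big),\qquad \dot w=B_sw+O\big(a+|d|+|w|^2\big).
\end{equation}

Put $v=\partial_sz_s|_{s=0}$ and $\tilde B=B_0-vp_0^{\top}$. The periodic system $\dot w=\tilde Bw$ is exponentially stable. Indeed, along its solutions $p_0^{\top}w$ decays like $e^{-\tau}$. The vector $w-(p_0^{\top}w)v$ solves the system with matrix $B_0$ and is annihilated by $p_0^{\top}$, so it lies in the stable subspace of that system.

Let $W$ be the square root of a periodic quadratic Lyapunov function for $\tilde B$. Since $p_s^{\top}w=0$, we have $B_sw=\tilde Bw+O(|s||w|)$. For small $r_1$, therefore,
\begin{equation}\label{W}
\dot W\le-cW+C(a+V).
\end{equation}

\emph{Step 2: part (a).} We have $\dot\theta=H_\tau+H_z\mathcal F+H_a\dot a$. Since the loop is silent, $H_\tau+H_z\mathcal F$ vanishes when $w=0$ and $a=d=0$. Hence
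\begin{equation}\label{speed}
|\dot\theta|\le C\big(W+V+a+|\dot a|\big).
\end{equation}
For small $\omega$, \eqref{V} becomes
\begin{equation}\label{V2}
\dot V\le-\frac c\omega V+C\big(W+a+|\dot a|\big).
\end{equation}
Let $N=W+\beta V$ with a small fixed $\beta>0$. For small $\omega$, \eqref{W} and \eqref{V2} give
\begin{equation}\label{N}
\dot N\le-cN+C\big(a+|\dot a|\big),\qquad\text{so}\qquad N(\tau)\le C\Delta e^{-c\tau}+Ca_0 .
\end{equation}
Here we used $\int_0^\infty|\dot a|\le a_0$.

Next let $U_s(\tau)=\int_0^\tau(u_s-\bar u(s))$, which is periodic, and put $\tilde s=s-aU_s(\tau)$. By \eqref{s},
\[
\dot{\tilde s}=a\,\bar u(\tilde s)+O\big(V+W^2+a^2+|\dot a|\big).
\]
Assumption \ref{A5} and \eqref{W} now give
\[
\tfrac{d}{d\tau}|\tilde s|\le-ca|\tilde s|+C\big(V+W^2+a^2+|\dot a|\big),\qquad \tfrac{d}{d\tau}W^2\le-cW^2+C(a^2+V).
\]
Consider $\mathcal L=|\tilde s|+M_1W^2+M_2\omega V+M_3\omega W$. In the resulting bound for $\dot{\mathcal L}$, the coefficients of $W^2$, $V$ and $\omega W$ are
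\[
C-cM_1,\qquad C+CM_1-cM_2+CM_3\omega,\qquad CM_2-cM_3 .
\]
Choose $M_1$, $M_2$, $M_3$ large in this order, and then $\omega$ small, so that all three are at most $-1$. Since $a,\omega\le1$, we obtain
\[
\dot{\mathcal L}\le-ca\,\mathcal L+C\big(\omega a+a^2+|\dot a|\big).
\]
With $\mathcal A(\tau)=\int_0^\tau a$, it follows that
\begin{equation}\label{L}
\mathcal L(\tau)\le\mathcal L(0)e^{-c\mathcal A(\tau)}+C\omega+C\int_0^\tau e^{-c(\mathcal A(\tau)-\mathcal A(t))}\big(a^2+|\dot a|\big)\,dt .
\end{equation}
The integral is at most $Ca_0$, and $\mathcal L(0)\le C(\Delta+a_0)$.

For small $\kappa$, \eqref{N} and \eqref{L} keep the solution in the interior of $\mathcal N$, so they hold for all $\tau$. Since $|\theta-\ths|\le C(|s|+W+a)$ and $\mathcal A(\tau)\le\tau$, they imply \eqref{localbound}.

If $a\to0$, then $N\to0$, and by \eqref{speed} the variation of $\theta$ over a period tends to zero. If also $\mathcal A\to\infty$, the first and last terms of \eqref{L} tend to zero, so $\limsup|\theta-\ths|\le C\omega$. If $\mathcal A$ is bounded, then $N$ and $|\dot\theta|$ are integrable, so $\theta$ converges.

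\emph{Step 3: $D$ is not identically zero.} Let $\phi$ be smooth. Differentiate the periodic solution in Assumption \ref{A4} with respect to $\sigma$ at $0$. The derivative $\zeta$ is a periodic solution of $\dot\zeta=B_0\zeta+\mathcal F_d\,\phi(\theta_0)$. Integrating $\frac{d}{d\tau}(p_0^{\top}\zeta)$ over a period gives
\begin{equation}\label{orth}
\int_0^{2\pi}q_0\,\phi(\theta_0)\,d\tau=0 .
\end{equation}
By uniform approximation, this holds for every continuous $\phi$.

Let $\mathcal J$ be the interval in the definition of a rippling loop. For $\theta\in\mathcal J$, let $q_+(\theta)$ and $q_-(\theta)$ be the values of $q_0$ when $\theta_0$ passes $\theta$ upward and downward. These are continuous functions. For $\Lambda$ supported in $\mathcal J$,
\[
D(\Lambda)=\int_{\mathcal J}(q_+-q_-)\Lambda\,d\theta .
\]
If $D$ were identically zero, then $q_+=q_-$. Take $\phi=\psi q_+$ in \eqref{orth}, where $\psi\ge0$ is continuous with compact support in $\mathcal J$. This gives $\int_0^{2\pi}q_0^2\,\psi(\theta_0)\,d\tau=0$ for every such $\psi$. So $q_0$ vanishes on both arcs, which is a contradiction.

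Now choose $\Psi$ with $D(\Psi')\ne0$. Then $D(\Lambda+\sigma\Psi')$ vanishes for at most one $\sigma$.

\emph{Step 4: escape.} Let $D_s$ be the integral \eqref{D} with $q_s,\theta_s$ in place of $q_0,\theta_0$. Reduce $r_1$ so that $D_s/D_0\ge1/2$ for $|s|\le r_1$. Choose $r$ so small that any solution with the excluded property eventually lies in $\mathcal N$.

Suppose that such a solution exists. By the Arzel\`a--Ascoli theorem, a subsequence of its translates by multiples of $2\pi$ converges to a solution with $a=0$ that lies in $\mathcal N$ for all $\tau\in\mathbb{R}$. Along this solution $\dot\theta=O(1)$, so \eqref{V} and \eqref{W} give $V,W=O(\omega)$. Then $\dot x=f/\omega=O(1)$, and hence $\ddot\theta=O(1)$. Moreover, $\theta=\theta_s+O(\omega)$ and $\dot\theta=\partial_\tau\theta_s+O(\omega)$. By \eqref{dexp} and \eqref{s},
\[
\dot s=-\omega\,q_s\,\Lambda(\theta_s)\,\partial_\tau\theta_s+O(\omega^2),\qquad s(\tau+2\pi)-s(\tau)=-\omega D_{s(\tau)}+O(\omega^2).
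\]
For small $\omega$ these increments have one sign and magnitude at least $\omega|D_0|/4$. This contradicts $|s|\le r_1$. \qed

\section{Proof of Theorem \ref{T3}}\label{AppD}
\emph{Step 1: the filters and the plant.} We work on the largest time interval on which $\min\ell_--1\le\hth\le\max\ell_++1$ and $|x-l(\theta)|\le r_0$. Here $r_0$ is given by Proposition \ref{P1} for the corresponding range of $\theta$. Put
\[
\tilde\eta=\eta-J(\hth),\qquad \tilde J(\tau,\hth,a)=J(\hth+a\sin\tau)-J(\hth)=O(a),
\]
so that $y-\eta=\tilde J+d-\tilde\eta$. Since $|\dot\theta|\le k|\xi|+2a$, we have
\begin{align*}
\tfrac{d}{d\tau}|\tilde\eta|&\le-\omega_H|\tilde\eta|+C(a+V+k|\xi|),\\
\tfrac{d}{d\tau}|\xi|&\le-\omega_L|\xi|+\omega_L|\tilde\eta|+C(a+V),\\
\dot V&\le-cV/\omega+C(a+k|\xi|).
\end{align*}
For small $k$ and $\omega$, the function $N=|\tilde\eta|+\frac{\omega_H}{2\omega_L}|\xi|+V$ satisfies $\dot N\le-cN+Ca$. By \eqref{adm}, $a(t)\le a(\tau)e^{\varepsilon k(\tau-t)}$ for $t\le\tau$. Integrating first the inequality for $N$ and then the one for $V$ gives
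\begin{equation}\label{NV}
N\le C\big(a+e^{-c\tau}\big),\qquad V\le V(0)e^{-c\tau/\omega}+C\omega\big(a+e^{-c\tau}\big).
\end{equation}
For small $r$ and $\omega$, this keeps $|x-l(\theta)|$ strictly below $r_0$. It also gives \eqref{rest}.

\emph{Step 2: averaging with errors proportional to $a$.} With $\chi$ as in \eqref{chi}, a direct computation gives
\[
\frac{d}{d\tau}\Big(\hth+\frac{k\xi}{\omega_L}+k\chi\tilde\eta\Big)=k\dot\chi\,(\tilde J+d)-k^2\chi J'(\hth)\xi .
\]
We have $\dot\chi=(\sin\tau-\omega_H\cos\tau)/(1+\omega_H^2)$, and $\tilde J\cos\tau$ has mean zero. So, for frozen $(\hth,a)$, the mean of $\dot\chi\tilde J$ is $a\,m(\hth,a)/(1+\omega_H^2)$. Let $U(\tau,\hth,a)$ be the integral from $0$ to $\tau$ of $\dot\chi\tilde J$ minus this mean. It is smooth and periodic in $\tau$. The function
\[
S^0=\hth+k\big(\xi/\omega_L+\chi\tilde\eta-U\big)
\]
satisfies
\[
\dot S^0=\frac{ka\,m(\hth,a)}{1+\omega_H^2}+k\,O\big(V+k|\xi|+|\dot a|\big).
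\]
By \eqref{NV} and \eqref{adm}, the last term can be written as $k(E_1+E_2)$, where $|E_1|\le C(k+\omega)a$ and $|E_2|\le Ce^{-c\tau}$. Put $S=S^0-k\int_0^\tau E_2$. Then
\begin{equation}\label{Savg}
|S-\hth|\le Ck,\qquad \dot S=ka\Big(\frac{m(S,a)}{1+\omega_H^2}+O(k+\omega)\Big).
\end{equation}

\emph{Step 3: part (a).} By compactness, there are $c_0,\rho'>0$ such that $m(\theta,a)\le-c_0$ whenever $0\le\theta-\ell_+(a)\le\rho'$ and $a\in[0,a_0]$. While $0\le S-\ell_+(a)\le\rho'$, we therefore have, for small $\kappa$,
\[
\frac{d}{d\tau}\big(S-\ell_+(a)\big)\le ka\Big(-\frac{c_0}{1+\omega_H^2}+C(k+\omega+\varepsilon)\Big)\le0 .
\]
Initially $S-\ell_+(a)\le Ck<\rho'$, so this bound persists. The lower curve is treated in the same way, and \eqref{infunnel} follows from \eqref{Savg}. For $Ck<1$ the boundary of the region in Step 1 is never reached. All the estimates therefore hold on $[0,\infty)$.

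\emph{Step 4: part (b).} The plant with output $e^{\gamma h(x)}$ satisfies Assumptions \ref{A1}--\ref{A3} with objective $e^{\gamma J}$. Let $m_\gamma$ be the corresponding function \eqref{m}. Choose $\rho_1\in(0,a_0]$ such that $(\theta-\ths)J'(\theta)<0$ for $0<|\theta-\ths|\le2\rho_1$. Put $\rho_2=\min(\rho_1,\rho/2)$ and
\[
\ell_\pm(a)=\ths\pm\max(a,\rho_2).
\]
We show that this is a funnel for $m_\gamma$ when $\gamma$ exceeds a bound independent of $\rho$. By symmetry it suffices to treat $\ell_+$.

If $a\le\rho_1$, the points $\ell_+(a)+a\sin\tau$ lie in $[\ths,\ths+2\rho_1]$, and they equal $\ths$ at most once per period. Hence $m_\gamma(\ell_+(a),a)<0$ for every $\gamma>0$.

If $\rho_1\le a\le a_0$, then $\ell_+(a)=\ths+a$, and
\[
2\pi a\,m_\gamma(\ell_+(a),a)=\int_0^\pi\Big(e^{\gamma J(\ths+a+a\sin\tau)}-e^{\gamma J(\ths+a-a\sin\tau)}\Big)\sin\tau\,d\tau .
\]
Since the maximizer is unique, there is $\mu>0$ such that $J\le J(\ths)-2\mu$ on $[\ths+\rho_1,\ths+2a_0]$. By continuity, there is $\tau_1\in(0,\pi/3)$ such that $J(\ths+a-a\sin\tau)\ge J(\ths)-\mu$ for $|\tau-\pi/2|\le\tau_1$ and all $a\le a_0$. The integral is therefore at most
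\[
e^{\gamma J(\ths)}\big(2e^{-2\gamma\mu}-\tau_1e^{-\gamma\mu}\big),
\]
which is negative for $\gamma>\mu^{-1}\ln(2/\tau_1)$. This bound depends only on $J$ and $a_0$.

Finally, apply part (a) to this funnel, and reduce $\kappa$ so that $Ck\le\rho/2$. Then $|\hth-\ths|\le\max(a,\rho_2)+\rho/2\le a+\rho$. \qed

\end{document}
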